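# Shuffle Privacy without a Shuffler: How Online Conformal Predictors Forget Binary Inquiries

Claude

*Autonomous unpublished manuscript*

## Abstract

In locally private online conformal prediction, each user sees an interval and reports, by randomized response, whether it covered the outcome. We ask how much the interval shown to one user reveals about a user who came earlier. For the coin-betting predictor of Zhang et al. [2025], a single interval can reveal as much as the whole transcript, however much time has passed. Predictors whose threshold is a nondecreasing function of the number of reported misses behave differently. If the $k$ users following a given user keep their intervals and responses to themselves, the worst-case privacy profile of that user equals that of shuffled randomized response among $k+1$ people. The identity is exact for every $k$, although the inquiries are adaptive, the order of the users is public, and the server adds no noise. Local privacy $\epsilon$ thus improves at the sharp scale $2\sinh(\epsilon/2)/\sqrt{k}$. The class contains a parameter-free bettor with finite-sample coverage and regret guarantees. Finally, no algorithm with $O(\sqrt T)$ regret forgets at a rate $o(k^{-1/2})$, even with a trusted curator.

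## 1 Introduction

An online conformal predictor adjusts a threshold after every observation, so that its prediction sets have the right long-run coverage on an arbitrary data stream [Gibbs and Candès, 2021, Angelopoulos et al., 2023]. Betting algorithms [Orabona and Pál, 2016] remove the need to choose a step size [Podkopaev et al., 2024, Liu et al., 2026]. These updates use only one bit per observation, which makes them well suited to local differential privacy (LDP). Building on private quantile estimation [Liu et al., 2023], Zhang et al. [2025] pass the bit through randomized response and feed it to a Krichevsky–Trofimov (KT) bettor. Their method is $\epsilon$-LDP and stores only a constant number of real variables.

The LDP guarantee is designed for the server, which sees every response. Other parties see much less. A later user sees one interval, and an intruder may obtain one snapshot of the server's memory, as in pan-privacy [Dwork et al., 2010]. One would expect such parties to learn little about someone who responded thousands of rounds earlier.

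Two existing theories support this expectation, but neither applies here. Amplification by shuffling gives privacy of order $n^{-1/2}$ among $n$ users [Cheu et al., 2019, Erlingsson et al., 2019, Feldman et al., 2021], and the binary case is understood in detail [Shvets, 2026]. It requires a secret random permutation, which a time-ordered stream does not have.

Amplification by iteration [Feldman et al., 2018] allows a public order and has been applied to tokens passed between users [Cyffers and Bellet, 2022]. Its sharp forms require Gaussian noise and smooth convex losses [Altschuler and Talwar, 2022, Bok et al., 2024], whereas our noise is Bernoulli and the pinball loss is not smooth. The Gaussian bound of Bravo et al. [2025] for nonsmooth losses does not tend to zero with the number of iterations. Bounds based on one-step mixing coefficients [Balle et al., 2019] give no gain for a counter, because states two apart have disjoint successors.

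In this paper we determine the amplification that binary inquiries provide. Our contributions are as follows.

- We prove an **exact amplification theorem** for predictors that depend monotonically on the count of reported misses. Adaptive inquiries never leak more than the worst non-adaptive ones, so the privacy profile is that of shuffled randomized response. We also give a closed-form bound and the sharp asymptotic constant. To our knowledge, this is the first exact amplification-by-iteration result for adaptive randomized response or for nonsmooth convex losses.
- We show that the **KT predictor does not forget**. Examples in which a last iterate encodes its trajectory have been constructed on purpose [Annamalai, 2024, Steinke et al., 2025]. Here the same thing happens in a standard algorithm. Changing its betting fraction to that of Liu et al. [2026] restores forgetting and retains coverage and regret guarantees.
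- We determine the **optimal trade-off between forgetting and regret** over all online algorithms, up to an absolute constant. It is attained using only the noise already required for LDP.

## 2 Preliminaries

### 2.1 Differential privacy

For distributions $P,Q$ and $\gamma\ge1$, let
$$H_\gamma(P\|Q)=\sup_E\{P(E)-\gamma Q(E)\}.$$
This divergence is jointly convex, nonincreasing in $\gamma$, and does not increase under post-processing. The case $\gamma=1$ is total variation distance. A release is $(\epsilon',\delta)$-private for a user exactly when $H_{e^{\epsilon'}}\le\delta$ for all pairs of inputs that differ only in that user's data.

For a bit $b$ and a response rate $r\in(0,1)$, let $\mathrm{RR}_r(b)$ be a Bernoulli variable with mean $(1-r)/2+rb$. This mechanism is $\epsilon$-LDP with $r=\tanh(\epsilon/2)$.

**Definition 2.1 (Shuffle profile).** Given rates $r_t,\dots,r_{t+k}$, let $\delta^{\rm sh}_{t,k}(\epsilon')$ be the maximum of
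$$H_{e^{\epsilon'}}\Big(\sum_{s=t}^{t+k}\mathrm{RR}_{r_s}(b_s)\,\Big\|\,\sum_{s=t}^{t+k}\mathrm{RR}_{r_s}(b'_s)\Big)$$
over bit vectors $b,b'$ that differ only at position $t$. The summands are independent.

A uniformly shuffled list of bits carries the same information as its sum. Hence $\delta^{\rm sh}_{t,k}$ is the exact privacy profile of shuffled, non-adaptive randomized response.

### 2.2 Problem formulation

User $t$ holds a nonconformity score $S_t\in\mathbb R$ and is shown a threshold $q_t$ computed from earlier responses. The prediction set covers the outcome when $S_t\le q_t$. In regression, $S_t=|Y_t-\hat Y_t|$ and the set is $[\hat Y_t-q_t,\hat Y_t+q_t]$, which is empty if $q_t<0$. The response and the running count of reported misses are
$$M_t=\mathrm{RR}_{r_t}\big(\mathbb I\{S_t>q_t\}\big),\qquad N_t=\sum_{s\le t}M_s .$$

Fix a miscoverage level $\alpha\in(0,1/2)$. When all users have the same rate $r$, put
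$$m=\frac{1-r}{2}+r\alpha\in(0,\tfrac12),\qquad c_t=M_t-m,\qquad C_t=N_t-mt .$$
Then
$$\mathbb E[c_t\mid M_1,\dots,M_{t-1}]=r\big(\mathbb I\{S_t>q_t\}-\alpha\big).\tag{1}$$
Up to the treatment of ties, Algorithm 2 of Zhang et al. [2025] is the *KT predictor*
$$W_0=1,\qquad q_t=\frac{C_{t-1}}{t}W_{t-1},\qquad W_t=W_{t-1}+c_tq_t.\tag{2}$$
Regret is measured with the pinball loss $\ell(q,S)=(\alpha-\mathbb I\{S>q\})(q-S)$:
$$R_T(u)=\sum_{t\le T}\{\ell(q_t,S_t)-\ell(u,S_t)\}.$$

As usual in differential privacy, score streams are fixed but arbitrary. Two streams are *$t$-neighbors* if they differ only in $S_t$.

**Definition 2.2 (Privacy at lag $k$).** Let $\delta_{t,k}(\epsilon')$ be the supremum, over $t$-neighbors, of $H_{e^{\epsilon'}}$ between the two laws of $q_{t+k+1}$. The *influence* of user $t$ at lag $k$ is $\tau_{t,k}=\delta_{t,k}(0)$.

We also consider a stronger observer, who sees
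$$V_{t,k}=(M_1,\dots,M_{t-1},\;N_{t+k},\;M_{t+k+1},M_{t+k+2},\dots).$$

## 3 Algorithm and main results

**Definition 3.1.** A *counter predictor* uses $q_t=h_t(N_{t-1})$, where each $h_t$ is a fixed nondecreasing function. It is *strict* if each $h_t$ is strictly increasing.

For a counter predictor, $V_{t,k}$ determines every threshold except $q_{t+1},\dots,q_{t+k}$. It therefore accounts for a coalition of all users other than $t,\dots,t+k$, together with an intruder who reads the counter after round $t+k$.

The constant-step tracker $q_t=\eta C_{t-1}$, with $\eta>0$, is a strict counter predictor. A parameter-free example is obtained by replacing the betting fraction $C_{t-1}/t$ in (2) with the universal-portfolio fraction of Liu et al. [2026], centered at $m$ instead of $\alpha$. The wealth then depends on the past only through the count.

> **Algorithm 1: Private counter bettor**
>
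> **Input:** response rate $r$ and level $\alpha$. Set $m=(1-r)/2+r\alpha$ and $N=0$.
>
> For $t=1,2,\dots$:
> 1. Compute $W=\dfrac{\Gamma(N+\frac12)\,\Gamma(t-N-\frac12)}{\pi\,(t-1)!\;m^N(1-m)^{t-1-N}}$.
> 2. Output the prediction set with threshold $q_t=\dfrac{(N+\frac12)/t-m}{m(1-m)}\,W$.
> 3. Receive $M_t$ and set $N\leftarrow N+M_t$. Retain only $(t,N)$.

Our main result identifies the privacy of every counter predictor.

**Theorem 3.2.** *For every counter predictor, all rates $r_s\in(0,1)$, and all $t\ge1$, $k\ge0$ and $\epsilon'\ge0$,*
$$\delta_{t,k}(\epsilon')\;\le\;\sup_{t\text{-neighbors}}H_{e^{\epsilon'}}\big(V_{t,k}\,\|\,V'_{t,k}\big)\;=\;\delta^{\rm sh}_{t,k}(\epsilon').$$

*Proof sketch.* The difference between one law of the count and a multiple of the other changes sign at most once. To enlarge the leakage, a later inquiry would have to push high counts up and low counts down. A monotone inquiry does the opposite, so the worst case is an inquiry that ignores the count. The full proof is in Appendix A.2. □

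Every bound or numerical accountant for shuffled randomized response therefore applies without loss. The equality uses scores that may lie outside the range of the thresholds. The upper bound holds under any restriction on the scores.

For $k\ge1$, define
$$v=\frac14\sum_{s=t+1}^{t+k}(1-r_s^2),\qquad \mu=\frac{r_t}{\sqrt v}.$$
With a common rate, $\mu=2\sinh(\epsilon/2)/\sqrt k$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 3.3.** *(a) For every counter predictor and every $z\ge0$, with $\xi=z/\sqrt v$,*
$$\delta_{t,k}(z\mu)\le\delta^{\rm sh}_{t,k}(z\mu)\le\sqrt{\frac\pi8}\;\mu\,\exp\Big(\frac{3\xi}{2}-\frac{z^2}{2}e^{-\xi}\Big).\tag{3}$$
*(b) For a strict counter predictor with a fixed common rate, and every $z\ge0$,*
$$\lim_{k\to\infty}\frac{\delta_{t,k}(z\mu)}{\mu}=\phi(z)-z\{1-\Phi(z)\},\qquad\text{uniformly in }t.$$

*Proof sketch.* Part (a) follows by exponential tilting. For (b), earlier scores can hold $N_{t-1}$ near a known value, and a local limit theorem then applies. See Appendix A.3. □

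To first order, the profile in (b) is that of distinguishing $\mathcal N(\mu,1)$ from $\mathcal N(0,1)$. So the scale $\mu$ is sharp even against an observer of a single threshold. In the worst case, the users before $t$ contribute nothing to the leading term.

The KT predictor has no comparable guarantee.

**Theorem 3.4.** *Consider the KT predictor (2).*

*(a) Suppose $\alpha$ and $\epsilon$ are rational. Let $t\ge3$ and $k\ge0$. For every pair of $t$-neighbors and every $\gamma\ge 1$, the single threshold $q_{t+k+1}$ has the same divergence $H_\gamma$ as the transcript $(M_1,\dots,M_{t+k})$. Moreover,*
$$\delta_{t,k}(\epsilon')=\frac{(e^\epsilon-e^{\epsilon'})_+}{1+e^\epsilon}.$$

*(b) For any $\alpha\in(0,1/2)$ and $r\in(0,1)$, there are a user $t$, bounded nonnegative $t$-neighbors, and constants $\rho,\kappa>0$ with the following property. For infinitely many $T$, every rounding $\tilde q$ of $q_{T+1}$ with $|\log(\tilde q/q_{T+1})|\le\rho$ has laws at total variation distance at least $\kappa$ under the two streams.*

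*Proof sketch.* The threshold is a polynomial in $m$ whose irreducible factors list the responses. For (b), on a stream of zero scores an early response leaves a permanent multiplicative effect on the wealth. See Appendix A.4. □

The profile in (a) is that of publishing $M_t$ itself. Part (a) relies on seeing the threshold exactly. Part (b) shows that some leakage persists at a fixed relative precision.

The next result shows that Algorithm 1 forgets while keeping guarantees of the kind sought by Zhang et al. [2025].

**Theorem 3.5.** *Algorithm 1 is a strict counter predictor. If $S_t\in[0,D]$ for all $t$, then for every $T$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\Big|\frac1T\sum_{t\le T}\mathbb I\{S_t\le q_t\}-(1-\alpha)\Big|\le\frac1r\sqrt{\frac2T\log\frac{4\sqrt T(1+DT)}{\beta}} .$$
*In particular, its long-run coverage is $1-\alpha$ almost surely. For every $u\in\mathbb R$,*
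$$\mathbb E R_T(u)\le\frac1r\Big(1+|u|\sqrt{\tfrac T2\log(1+2|u|T^{3/2})}\Big).$$

*Proof sketch.* We carry out the wealth argument of Orabona and Pál [2016] and Liu et al. [2026] in expectation, using (1). See Appendix A.5. □

We now ask whether another design could forget faster. Consider any randomized algorithm that computes $q_t$ from the *raw* scores $S_1,\dots,S_{t-1}$. Restrict scores to $[0,D]$, including in the definition of $\tau_{t,k}$, and set
$$R^*_T=\sup_{S}\sup_{u\in[0,D]}\mathbb ER_T(u),\qquad I_T=\frac1T\sum_{s\le T}\sum_{t<s}\tau_{t,s-t-1}.$$
Thus $I_T$ is the total influence of past users on an average threshold.

**Theorem 3.6.** *Let $2D\sqrt T\le R<\alpha DT/4$. Then*
$$\frac{DT}{16R}\;\le\;\inf\{I_T:\ R^*_T\le R\}\;\le\;\frac{4DT}{R},$$
*where the infimum is over all online algorithms. The upper bound is achieved by the locally private tracker $q_t=(D/\sqrt T)\,C_{t-1}$ with $r=D\sqrt T/R$.*

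*Proof sketch.* Low regret requires telling two nearby populations apart, and the ability to do so is bounded by the sum of individual influences. This is the principle behind tracing arguments [Dwork et al., 2015]. See Appendix A.6. □

In particular, regret $O(\sqrt T)$ forces $I_T=\Omega(\sqrt T)$. This rules out any bound $\tau_{t,k}=o(k^{-1/2})$ that is uniform in $t$ and $T$.

## 4 Extension to other tasks

**Classification.** Nothing above depends on the form of the score. The results apply to $S_t=1-\hat p_{Y_t}(X_t)$, since the label set shown to an observer is a function of the threshold, the classifier and the observer's own features.

**Convex losses.** Suppose user $s$ holds a convex $1$-Lipschitz function $f_s$ on $\mathbb R$, with right derivative $f_s'$. The user reports a bit with mean $\{1-r_sf_s'(q_s)\}/2$.

**Corollary 4.1.** *Theorem 3.2 and the bound (3) hold in this model, where $t$-neighbors differ in $f_t$. The worst case is attained by linear losses.*

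The proof is in Appendix A.2. Steinke et al. [2025] propose linear losses as a heuristic worst case for the last iterate of subsampled Gaussian SGD, and they give counterexamples to it. For one-pass, one-bit, constant-step SGD on the line, Corollary 4.1 shows that the corresponding statement is exactly true, with no smoothness assumption.

**Privately trained models.** Suppose the predictive models are trained by a separate $(\epsilon_0,\delta_0)$-LDP protocol that does not use the thresholds or responses. Given its transcript, changing the data of user $t$ changes only $S_t$. By sequential composition, that transcript and $V_{t,k}$ are jointly $(\epsilon_0+\epsilon',\,\delta_0+\delta^{\rm sh}_{t,k}(\epsilon'))$-private.

**Monotonicity cannot be dropped.** Take $h_{s+1}(n)=\mathbb I\{2n\le s\}$, a common rate $r$, and $S_s=1/2$ for $s\ge2$. Then $2N_s-s$ is a nearest-neighbor walk with drift away from the origin, so it tends to $\pm\infty$. Let $e(x)$ be the probability of tending to $+\infty$ from $x$. The function $e$ is harmonic and nonconstant, hence strictly monotone. Therefore $\liminf_k\tau_{1,k}\ge r|e(1)-e(-1)|>0$, even though only a count is stored.

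## 5 Numerical illustration

Table 1 evaluates (3) and Theorem 3.4(a). No simulation is involved.

**Table 1.** Values of $\epsilon'$ guaranteed at $\delta=10^{-6}$ against an observer of one threshold. Entries for counter predictors are rounded up, and the value of $z$ used in (3) is in parentheses.

| Local $\epsilon$ | KT predictor, any $k$ | Counter, $k=10^3$ | Counter, $k=10^4$ |
|---|---|---|---|
| 0.5 | 0.50 | 0.085 (5.3) | 0.022 (4.3) |
| 1 | 1.00 | 0.19 (5.7) | 0.047 (4.5) |
| 2 | 2.00 | 0.52 (6.9) | 0.12 (4.8) |

## 6 Conclusion and Limitations

Two predictors with the same LDP guarantee can offer very different privacy against everyone except the server. The KT predictor can retain a response indefinitely. A counter predictor hides it as well as a shuffler would, and Theorem 3.6 shows that the resulting rate is optimal for $O(\sqrt T)$ regret.

Several limitations remain. Nothing is gained against a server that records every response, or against an observer of both $q_t$ and $q_{t+1}$ from a strict predictor. Theorem 3.4 assumes exact internal arithmetic, and the constants in part (b) may be small. It rules out a uniform amplification theorem but does not supply a practical attack. The constants in Theorem 3.6 differ by a factor of 64. Finally, our argument uses the order of the integers and does not cover several interacting counters.

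## References

- J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.
- A. Angelopoulos, E. Candès, and R. Tibshirani. Conformal PID control for time series prediction. *NeurIPS*, 2023.
- M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*, 2024.
- B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*, 2019.
- J. Bok, W. Su, and J. Altschuler. Shifted interpolation for differential privacy. *ICML*, 2024.
- M. Bravo, J. P. Flores-Mella, and C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.
- A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.
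- E. Cyffers and A. Bellet. Privacy amplification by decentralization. *AISTATS*, 2022.
- J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35, 1964.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum, and S. Yekhanin. Pan-private streaming algorithms. *ICS*, 2010.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019.
- V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
- V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*, 2021.
- I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.
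- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- T. Liu, E. Dobriban, and F. Orabona. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.
- Y. Liu, Q. Hu, L. Ding, and L. Kong. Online local differential private quantile inference via self-normalization. *ICML*, 2023.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- A. Podkopaev, D. Xu, and K.-C. Lee. Adaptive conformal inference by betting. *ICML*, 2024.
- A. Shvets. Minimax binary counting under shuffle privacy: Poisson limits and randomized-response optimality. arXiv:2603.10073, 2026.
- T. Steinke, M. Nasr, A. Ganesh, et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. *ICLR*, 2025.
- F. Willems, Y. Shtarkov, and T. Tjalkens. The context-tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, 41, 1995.
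- Q. Zhang, C. Gu, X. Feng, J. Xie, and T. Li. Online locally differentially private conformal prediction via binary inquiries. *NeurIPS*, 2025.

# Appendix

## A Proofs

### A.1 Two lemmas

**Lemma A.1.** *Let $X_0,\dots,X_k$ be a Markov chain on $\mathbb Z$ with increments in $\{0,1\}$. Suppose that*
$$p_i(n)=\Pr(X_i=n+1\mid X_{i-1}=n)$$
*is nonincreasing in $n$ and takes values in $[a_i,b_i]\subseteq[0,1]$. Let $P,Q$ be the laws of $X_k$ under two initial distributions supported on $\{n_0,n_0+1\}$. For every $\gamma\ge1$, the functions $p_i$ can be replaced by constants $\bar p_i\in\{a_i,b_i\}$ without decreasing $H_\gamma(P\|Q)$.*

*Proof.* **Step 1: one sign change.** Let $w_i(n)=\Pr(X_i=n)-\gamma\Pr'(X_i=n)$, where the prime denotes the second initial distribution. Call a function $w$ *rising with cut $n^*$* if $w(n)\le0$ for $n<n^*$ and $w(n)\ge0$ for $n\ge n^*$. Call it *falling* if $-w$ is rising. Since $w_0$ is supported on two adjacent points, it is rising or falling.

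We have
$$w_i(n)=\{1-p_i(n)\}w_{i-1}(n)+p_i(n-1)w_{i-1}(n-1).$$
If $w_{i-1}$ is rising with cut $n^*$, then $w_i(n)\le0$ for $n<n^*$ and $w_i(n)\ge0$ for $n>n^*$. So $w_i$ is rising with cut $n^*$ or $n^*+1$. Falling functions are preserved in the same way. This is the simplest case of variation diminishing [Karlin, 1968].

It follows that $H_\gamma(P\|Q)=\sum_{n\in E}w_k(n)$, where $E$ is an upper half-line in the rising case and a lower half-line in the falling case.

**Step 2: monotonicity.** Let $u_i(n)=\Pr(X_k\in E\mid X_i=n)$. The value $u_{i-1}(n)$ lies between $u_i(n)$ and $u_i(n+1)$. By backward induction, every $u_i$ is nondecreasing in the rising case and nonincreasing in the falling case.

**Step 3: replacement.** Fix $i$. Then
$$\sum_{n\in E}w_k(n)=\sum_nw_{i-1}(n)u_i(n)+\sum_np_i(n)A(n),$$
where $A(n)=w_{i-1}(n)\{u_i(n+1)-u_i(n)\}$. Neither $w_{i-1}$ nor $u_i$ depends on $p_i$. In both cases $A$ is rising, say with cut $n^*$. Since $p_i$ is nonincreasing,
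$$\{p_i(n^*)-p_i(n)\}A(n)\ge0\qquad\text{for every }n.$$
So replacing $p_i$ by the constant $p_i(n^*)$ does not decrease the sum. The sum is affine in this constant, so we can move the constant to $a_i$ or $b_i$ without decreasing it.

The divergence of the modified chain is at least its value on $E$, and hence at least the original divergence. The modified chain satisfies the same hypotheses, so we can repeat the argument for each $i$. □

**Lemma A.2.** *Let $(X_s)$ be an adapted process with a deterministic start and increments bounded by $1$ in absolute value. Suppose that for some $a\in(0,1]$ its conditional drift is at most $-a$ when $X_s\ge0$ and at least $a$ when $X_s<0$. Then $\sup_s\mathbb Ee^{a|X_s|/2}<\infty$.*

*Proof.* If $|X_s|\ge1$, then $|X_{s+1}|-|X_s|=\operatorname{sgn}(X_s)(X_{s+1}-X_s)$. Use $e^y\le1+y+y^2$ for $|y|\le1$ in this case, and $|X_{s+1}|\le2$ otherwise. This gives
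$$\mathbb Ee^{a|X_{s+1}|/2}\le(1-a^2/4)\,\mathbb Ee^{a|X_s|/2}+e,$$
and the claim follows by iteration. □

### A.2 Proof of Theorem 3.2 and Corollary 4.1

The first inequality is post-processing.

The vector $(M_1,\dots,M_{t-1})$ has the same law under both streams, so the divergence of $V_{t,k}$ is the average of its conditional divergences. Condition on this vector, which fixes $N_{t-1}$ and $q_t$. Responses after round $t+k$ are generated from $N_{t+k}$ by the same kernel under both streams, so they do not affect the divergence.

The process $X_i=N_{t+i}$ starts in $\{N_{t-1},N_{t-1}+1\}$. Under both streams its transition probabilities are
$$p_i(n)=\frac{1-r_{t+i}}2+r_{t+i}\,\mathbb I\{S_{t+i}>h_{t+i}(n)\},$$
where $h_{t+i}$ is extended monotonically to $\mathbb Z$. These are nonincreasing in $n$. Lemma A.1 replaces them by constants $(1\pm r_{t+i})/2$, that is, by independent randomized responses to fixed bits. If the true bit of user $t$ is the same under both streams, the divergence is zero. Otherwise it is at most $\delta^{\rm sh}_{t,k}(\epsilon')$.

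For equality, take maximizing vectors $b,b'$ in Definition 2.1. Each $q_s$ has finitely many possible values. For $t\le s\le t+k$, choose $S_s$ above all of them if $b_s=1$ and below all of them if $b_s=0$. Choose $S'_t$ in the same way from $b'_t$. Then $N_{t+k}-N_{t-1}$ is a function of $V_{t,k}$ and has exactly the two laws in Definition 2.1.

For Corollary 4.1, the function
$$p_i(n)=\{1-r_{t+i}f'_{t+i}(h_{t+i}(n))\}/2$$
is nonincreasing and lies between $(1-r_{t+i})/2$ and $(1+r_{t+i})/2$, so Lemma A.1 applies. The two means of $M_t$ lie between $(1-r_t)/2$ and $(1+r_t)/2$. By joint convexity, the divergence is largest when both are endpoints. The losses $f_s(q)=\pm q$ realize every bit vector. □

### A.3 Proof of Theorem 3.3

Let $B$ be a sum of independent Bernoulli variables with means $\theta_i$, total variance $v$, and mass function $f$. For $|y|\le\pi$,
$$|\mathbb Ee^{\mathrm iyB}|=\prod_i\{1-4\theta_i(1-\theta_i)\sin^2(y/2)\}^{1/2}\le e^{-2vy^2/\pi^2}.\tag{4}$$
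Fourier inversion gives $\max_nf(n)\le\sqrt{\pi/(8v)}$.

In Definition 2.1, the sum over $s>t$ is such a variable $B$. By complementing all bits if necessary, we may assume $b_t=1$ and $b_t'=0$. Write $r=r_t$, $p=(1+r)/2$ and $\bar p=1-p$. The two laws are
$$P(n)=pf(n-1)+\bar pf(n),\qquad Q(n)=\bar pf(n-1)+pf(n).$$

**Part (a).** Set $\gamma=(pe^\xi+\bar p)/(\bar pe^\xi+p)\ge1$. The derivative of $\log\gamma$ in $\xi$ is
$$\frac{re^\xi}{(pe^\xi+\bar p)(\bar pe^\xi+p)}\le r,$$
so $\log\gamma\le r\xi=z\mu$. It suffices to bound $H_\gamma(P\|Q)$. Direct calculation gives
$$P(n)-\gamma Q(n)=\frac{r}{\bar pe^\xi+p}\{f(n-1)-e^\xi f(n)\},$$
and the prefactor is at most $r$.

Let $\psi(x)=\log\mathbb Ee^{xB}$ and $f_\xi(n)=f(n)e^{\xi n-\psi(\xi)}$. Then $f_\xi$ is again the law of a sum of independent Bernoulli variables, with mean $\psi'(\xi)$ and variance $\psi''(\xi)$. Such a law is unimodal, with a mode $j$ within distance $1$ of its mean [Darroch, 1964]. Since
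$$f(n-1)-e^\xi f(n)=e^{\psi(\xi)-\xi(n-1)}\{f_\xi(n-1)-f_\xi(n)\},$$
only terms with $n-1\ge j$ can be positive. Telescoping gives
$$H_\gamma(P\|Q)\le r\,e^{\psi(\xi)-\xi j}f_\xi(j).$$

For $0\le x\le\xi$,
$$\psi''(x)=\sum_i\frac{\theta_i(1-\theta_i)e^x}{(1-\theta_i+\theta_ie^x)^2}\ge ve^{-\xi}.$$
Hence $f_\xi(j)\le e^{\xi/2}\sqrt{\pi/(8v)}$. Using $j\ge\psi'(\xi)-1$, we also have
$$\psi(\xi)-\xi j\le\xi-\int_0^\xi x\psi''(x)\,dx\le\xi-\frac{z^2}{2}e^{-\xi}.$$
Together these bounds prove (3).

**Part (b), upper bound.** Take any sequence of bit vectors with $k\to\infty$, and let $x_j=(j-\mathbb EB)/\sqrt v$. The central limit theorem applies to $B$. By (4) and dominated convergence in the inversion formula, so does its local form. Thus
$$\sup_j|\sqrt vf(j)-\phi(x_j)|\to0,\qquad\sup_j|Q(n>j)-1+\Phi(x_j)|\to0.\tag{5}$$

Now take $\gamma=e^{z\mu}$, so that $(\gamma-1)/\mu\to z$. By Step 1 of Lemma A.1, an upper half-line attains $H_\gamma(P\|Q)$. For such an event,
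$$P(n>j)-\gamma Q(n>j)=rf(j)-(\gamma-1)Q(n>j).\tag{6}$$
Divide by $\mu$ and maximize over $j$. The mesh of the grid $(x_j)$ tends to zero, so by (5) the result converges to
$$\sup_x\big[\phi(x)-z\{1-\Phi(x)\}\big]=\phi(z)-z\{1-\Phi(z)\}.$$
Theorem 3.2 gives the upper bound, uniformly in $t$.

**Part (b), lower bound.** For $0\le s\le t-2$, choose $S_{s+1}=h_{s+1}(\lceil s/2\rceil)$. By strictness, the true bit of user $s+1$ is $\mathbb I\{N_s<s/2\}$. Lemma A.2, applied to $N_s-s/2$ with $a=r/2$, bounds $\operatorname{Var}(N_{t-1})$ uniformly in $t$.

Choose $S_t,\dots,S_{t+k}$ above all possible thresholds in those rounds, and $S'_t$ below them. Then $N_{t+k}=M_t+(B+N_{t-1})$, and the three terms are independent. Along any sequence of pairs $(t,k)$ with $k\to\infty$, the variable $B+N_{t-1}$ satisfies the bound in (4) and a central limit theorem with scale $\sqrt v$. So (5) and (6) hold with $B+N_{t-1}$ in place of $B$. Since $q_{t+k+1}$ determines $N_{t+k}$, the events in (6) give the matching lower bound. □

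### A.4 Proof of Theorem 3.4

**Part (a).** By the Hermite–Lindemann theorem, $e^\epsilon$ is transcendental. Hence so is $m=\frac12-(\frac12-\alpha)\tanh(\epsilon/2)$.

Put $T=t+k$. By (2), $q_{T+1}$ is the value at $x=m$ of the polynomial
$$\frac{N_T-Tx}{T+1}\prod_{s=2}^T\frac{s-1}{s}F_s(x),\qquad F_s(x)=\Big(x-\frac{N_{s-1}}{s-1}\Big)(x-M_s)+\frac{s}{s-1}.$$
The coefficients are rational, so this value determines the polynomial. Each $F_s$ is at least $3/4$ on $\mathbb R$, and is therefore a monic irreducible quadratic. By unique factorization, $q_{T+1}$ determines the multiset $\{F_2,\dots,F_T\}$.

Because $M_s\in\{0,1\}$ and $0\le N_{s-1}\le s-1$,
$$\min\{F_s(0),F_s(1)\}=\frac s{s-1}.$$
Each factor therefore reveals its own index. Its linear coefficient then reveals $N_{s-1}/(s-1)+M_s$. For $s=2$ this is $N_2$, and we recover $M_3,\dots,M_T$ successively. In particular, $q_{T+1}$ determines $M_t$, $N_{t-1}$ and $F_2,\dots,F_{t-1}$, and hence also $q_t$.

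The likelihood ratio of the two transcripts is a function of $(q_t,M_t)$. It is thus a function of $q_{T+1}$, so the two divergences agree.

Given the first $t-1$ responses, the transcript is a post-processing of $M_t$. Its divergence is therefore at most
$$H_{e^{\epsilon'}}(\mathrm{RR}_r(1)\|\mathrm{RR}_r(0))=\frac{(e^\epsilon-e^{\epsilon'})_+}{1+e^\epsilon}.$$
Equality holds when $S_t$ lies above all values of $q_t$ and $S_t'$ lies below them.

**Part (b). Step 1: the wealth on zero scores.** Let $\sigma^2=m(1-m)$ and $x_s=C_{s-1}c_s/s$. Then $W_T=\prod_{s\le T}(1+x_s)$. Both $C_{s-1}/s$ and $c_s$ lie in $[-m,1-m]$, so $x_s\ge-\sigma^2$ and $W_T>0$.

Condition on a finite response history $\omega$, and let all later scores be zero. After $\omega$, the true bit of user $s+1$ is $\mathbb I\{C_s<0\}$. By (1) and Lemma A.2 with $a=r\alpha$, every moment of $C_s$ is bounded in $s$.

Put $U_s=C_s^2-(1-2m)C_s$. Both possible values of $c_s$ satisfy $c_s^2=\sigma^2+(1-2m)c_s$, so
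$$U_s-U_{s-1}=2sx_s+\sigma^2.$$
Summation by parts gives
$$Z_T:=\log W_T+\frac{\sigma^2}2\sum_{s\le T}\frac1s=\frac{U_T}{2T}+\sum_{s=1}^{T-1}y_s,$$
where
$$y_s=\frac{U_s}{2s(s+1)}-\{x_{s+1}-\log(1+x_{s+1})\}.$$
For $x\ge-\sigma^2$ we have $0\le x-\log(1+x)\le x^2/\{2(1-\sigma^2)\}$. Set $\zeta=1-(1-m)^2/(1-\sigma^2)$, which is positive because $(1-m)^2+\sigma^2=1-m<1$. Then, on every path,
$$-\frac{1}{8\zeta s(s+1)}\le\frac{\zeta C_s^2-|C_s|}{2s(s+1)}\le y_s\le\frac{C_s^2+|C_s|}{2s(s+1)}.\tag{7}$$
Given $\omega$, it follows that $Z_T$ converges in $L^2$ to $\sum_{s\ge1}y_s$. Denote the mean of this limit by $g(\omega)$.

**Step 2: a response with a lasting effect.** On the history $1^j$ of $j$ reported misses, $C_s=(1-m)s$ for $s\le j$. By (7), $g(1^j)\to\infty$. So there is a $t\ge2$ with $g(1^t)\ne g(1^{t-1})$. Since $g(1^{t-1})$ is a convex combination of $g(1^t)$ and $g(1^{t-1}0)$, these last two values differ.

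The history $1^{t-1}$ uniquely maximizes $C_{t-1}$. Because $m<1/2$, it also maximizes every factor of $W_{t-1}$. It is therefore the unique maximizer of $q_t$, with some value $\bar q>0$.

Take $S_t=\bar q+1$ and $S_t'=\bar q$, and let every other score be zero. The true bits of user $t$ differ only on the history $1^{t-1}$. Consequently
$$\mathbb EZ_T-\mathbb E'Z_T\to d:=r\Pr(1^{t-1})\{g(1^t)-g(1^{t-1}0)\}\ne0.$$

**Step 3: passing to the threshold.** For some deterministic $a_T$,
$$\log|q_{T+1}|-a_T=Z_T+\log|C_T|.$$
Restrict to those $T$ for which $mT$ is at distance at least $1/4$ from $\mathbb Z$. There are infinitely many, since $0<m<1/2$. For these $T$ we have $|C_T|\ge1/4$, so both terms on the right are bounded in $L^2$ under both streams.

By Cauchy–Schwarz, any statistic $X$ satisfies
$$(\mathbb EX-\mathbb E'X)^2\le2\,\mathrm{TV}(X)\,(\mathbb EX^2+\mathbb E'X^2),\tag{8}$$
where $\mathrm{TV}(X)$ is the total variation distance between its two laws.

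After round $t$, the count increases from $N_s$ with probability $(1-r)/2+r\mathbb I\{N_s<ms\}$, which is nonincreasing in $N_s$. Conditioning on the first $t-1$ responses, Lemma A.1 and the last inequality of (3) at $z=0$ give $\mathrm{TV}(C_T)\to0$. By (8), the difference between the two means of $\log|C_T|$ tends to zero.

Take $\rho=|d|/4$. For large $T$ in our subsequence, the two means of $\log|\tilde q|-a_T$ differ by at least $|d|/3$, and its second moments are bounded. Applying (8) once more bounds $\mathrm{TV}(\tilde q)$ below by a positive constant. □

### A.5 Proof of Theorem 3.5

Let $\nu$ be the Beta$(\frac12,\frac12)$ distribution, and put
$$L_t(\theta)=\Big(\frac\theta m\Big)^{N_t}\Big(\frac{1-\theta}{1-m}\Big)^{t-N_t},\qquad W_t=\int L_t\,d\nu.$$
In round $t$, Algorithm 1 computes $W_{t-1}$ and
$$q_t=\int\frac{\theta-m}{m(1-m)}L_{t-1}(\theta)\,d\nu(\theta).$$
Increasing $N_{t-1}$ by one increases $L_{t-1}(\theta)$ for $\theta>m$ and decreases it for $\theta<m$. So $q_t$ is strictly increasing in $N_{t-1}$.

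Since $L_t/L_{t-1}=1+c_t(\theta-m)/\{m(1-m)\}$, we have $W_T=1+\sum_{t\le T}c_tq_t$. Willems et al. [1995] show that
$$\int\theta^n(1-\theta)^{T-n}d\nu\ge\frac1{2\sqrt T}\max_\theta\theta^n(1-\theta)^{T-n}.$$
With Pinsker's inequality, this yields
$$W_T\ge\frac{\exp(2C_T^2/T)}{2\sqrt T}.\tag{9}$$

**Coverage.** By (1), the conditional mean of $c_tq_t$ is negative when $q_t\notin[0,D]$, and is at most $D$ otherwise. Hence $\mathbb EW_T\le1+DT$. Let $\Lambda=\log\{4\sqrt T(1+DT)/\beta\}$. Markov's inequality and (9) give $|C_T|\le\sqrt{T\Lambda/2}$ with probability at least $1-\beta/2$.

The process $C_T-r\sum_{t\le T}(\mathbb I\{S_t>q_t\}-\alpha)$ is a martingale whose increments have conditional range $1$. By the Azuma–Hoeffding inequality, its absolute value is at most $\sqrt{T\Lambda/2}$ with probability at least $1-\beta/2$. Adding the two bounds and dividing by $rT$ proves the coverage inequality. Taking $\beta=T^{-2}$ and applying the Borel–Cantelli lemma gives almost sure convergence.

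**Regret.** By convexity and (1),
$$r\,\mathbb ER_T(u)\le\mathbb E\sum_{t\le T}c_t(u-q_t).\tag{10}$$
The right side equals $1+\mathbb E[uC_T-W_T]$. If $uC_T>W_T$, then (9) and $|C_T|\le T$ imply $\exp(2C_T^2/T)\le2|u|T^{3/2}$. So in all cases
$$uC_T-W_T\le|u|\sqrt{\tfrac T2\log(1+2|u|T^{3/2})}.\qquad\square$$

### A.6 Proof of Theorem 3.6

**Lower bound.** Take an algorithm with $R_T^*\le R$. Clipping its thresholds to $[0,D]$ increases neither regret nor influence, so assume $q_s\in[0,D]$.

For $0<\Delta\le\alpha$, let $\mathbb E_\pm$ refer to independent scores that equal $D$ with probability $\alpha\pm\Delta$ and equal $0$ otherwise. The expected pinball loss is affine on $[0,D]$ with slope $\mp\Delta$. Comparing with $u=D$ under $\mathbb E_+$ and with $u=0$ under $\mathbb E_-$ gives
$$2R\ge\Delta\sum_{s\le T}\big(D-\mathbb E_+q_s+\mathbb E_-q_s\big).$$

Pass from one product distribution to the other, one score at a time. Changing the law of $S_t$, for $t<s$, moves probability $2\Delta$ between $t$-neighbors. It therefore changes the mean of $q_s$ by at most $2\Delta D\,\tau_{t,s-t-1}$. Summing over $t$ and $s$,
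$$2R\ge\Delta DT(1-2\Delta I_T).$$
The choice $\Delta=\min\{\alpha,1/(4I_T)\}$ gives $R\ge\Delta DT/4$. Since $R<\alpha DT/4$, we must have $\Delta=1/(4I_T)$. Hence $I_T\ge DT/(16R)$.

**Upper bound.** For $q_t=\eta C_{t-1}$,
$$\sum_{t\le T}c_t(u-q_t)=uC_T-\frac\eta2C_T^2+\frac\eta2\sum_{t\le T}c_t^2\le\frac{u^2}{2\eta}+\frac{\eta T}2.$$
Take $\eta=D/\sqrt T$ and $r=D\sqrt T/R\le1/2$. Inequality (10) uses only convexity and (1), so it applies here and gives $R_T^*\le D\sqrt T/r=R$.

Theorem 3.2 gives $\tau_{t,0}\le r$. For $k\ge1$, inequality (3) at $z=0$ gives
$$\tau_{t,k}\le\frac{r\sqrt{\pi/2}}{\sqrt{k(1-r^2)}}\le\frac{3r}{2\sqrt k}.$$
Therefore $I_T\le r(1+3\sqrt T)\le4r\sqrt T=4DT/R$. □
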